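# On the Limits of Polynomial Solvability in Distributionally Robust k-Sum Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Dhara and Natarajan reduced distributionally robust $k$-sum optimization with finitely supported marginals to polynomially many minimum sum problems. They asked what happens for continuous marginals and for known variances. In this paper, we show that smooth marginals obstruct such a reduction, while sufficiently rough ones can permit it.

We construct a random continuous density, arbitrarily close to the uniform density, and access it through an evaluation oracle. Almost surely, every instance whose marginals are finitely supported or are shifted and scaled copies of this density is solved within a factor $1+\varepsilon$ by a number of minimum sum problems polynomial in the input size and $\log(1/\varepsilon)$. In contrast, one exactly uniform marginal rules out such a running time for shortest paths and assignments under the Exponential Time Hypothesis (ETH).

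For these two problems we also find the optimal exponent of $1/\varepsilon$, assuming the randomized Strong ETH. For our random densities of Hölder class $C^\alpha$, with $\alpha>0$ rational, it is almost surely $\alpha/(2\alpha+4)$. No efficiently computable marginal of that class has a smaller exponent. With known ranges, means and variances, the exponent is $1/2$, and ETH excludes an exact polynomial time algorithm.

## 1 Introduction

Let $\mathcal X\subseteq\{0,1\}^n$ be the feasible set of a combinatorial optimization problem whose elements have nonnegative random costs $\tilde c_1,\ldots,\tilde c_n$. The joint distribution is only known to belong to a set $\mathbb P$ defined by information on the marginals. The distributionally robust $k$-sum problem is

$$
\mathrm{OPT}=\min_{\mathbf x\in\mathcal X}Z(\mathbf x),\qquad
Z(\mathbf x)=\sup_{P\in\mathbb P}\mathbb E_P\Big(\max_{|S|\le k}\sum_{i\in S}\tilde c_ix_i\Big). \tag{1.1}
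$$

The case $k=1$ is the bottleneck problem. We call $\mathbf x\in\mathcal X$ an *$\varepsilon$-solution* if $Z(\mathbf x)\le(1+\varepsilon)\mathrm{OPT}$. Write $N$ for the input size. The *exponent* of a class of instances is the infimum of the numbers $\theta\ge0$ for which a deterministic algorithm finds $\varepsilon$-solutions in time $N^{O(1)}\varepsilon^{-\theta}$.

Punnen and Aneja [16] reduced the deterministic $k$-sum problem to the minimum sum problem $\min_{\mathbf x\in\mathcal X}\mathbf c^T\mathbf x$. Dhara and Natarajan [6] did the same for (1.1) with finitely supported marginals. They also covered known ranges and means, with or without mean absolute deviations. They left open the case of known ranges, means and standard deviations, and the case of continuous marginals.

We determine how far their reduction extends. Fix a distribution $F$ on $[0,1]$, and let each marginal be either finitely supported or a shifted and scaled copy of $F$. Algorithms access $F$ by evaluating its stop-loss function $\varphi(t)=\mathbb E[\xi-t]^+$, where $\xi\sim F$.

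(a) **The reduction extends to rough densities.** For every $\gamma$, we construct a random positive density with modulus of continuity $O(\log^{-\gamma}(1/h))$. Almost surely, branch and bound finds an $\varepsilon$-solution of every instance using $\mathrm{poly}(N,\log(1/\varepsilon))$ minimum sum problems. The density is drawn once, and the instances may depend on it.

(b) **This regularity cannot be improved.** Suppose that $\varphi$ is computable in polynomial time and that, on some interval, the density is positive with modulus $O(\log^{-\gamma}(1/h))$ for *all* $\gamma$. Then ETH excludes time $\mathrm{poly}(N,\log(1/\varepsilon))$ for shortest paths and assignments.

(c) **Smoothness has an exact price.** Consider the same two problems under the randomized Strong ETH. A density that is positive and of class $C^\alpha$ on some interval, with $\varphi$ computable in polynomial time, has exponent at least $\alpha/(2\alpha+4)$. For rational $\alpha>0$, our random $C^\alpha$ densities almost surely have exactly this exponent. Known ranges, means and variances give exponent $1/2$.

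The lower bounds hold for every fixed $k$. They need only one cost with distribution $F$, with every other cost taking at most two values.

Section 2 reviews related work. Section 3 constructs the rough densities and analyzes the algorithm. Section 4 proves the lower bounds and treats known variances. Section 5 concludes.

## 2 Literature Review

The evaluation of $Z(\mathbf x)$ rests on the bounds of Meilijson and Nadas [13] and Bertsimas, Natarajan and Teo [3]. Chen et al. [5] showed that such bounds are NP-hard to compute for general polytopes. In (1.1), evaluation is easy and any difficulty comes from choosing $\mathbf x$.

Bottleneck problems have also been studied under other kinds of distributional information. Kasperski and Zieliński [10] proved hardness for a list of joint scenarios. Xie, Zhang and Ahmed [20] considered Wasserstein balls, and Ramachandra and Natarajan [17] gave a $4/3$-approximation under pairwise independence. These results do not settle the questions in [6]. For general marginals, the natural baseline is to approximate the stop-loss functions by piecewise linear ones, as in the sandwich method (see Rote [18]). This gives exponent at most $1/2$.

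The closest work to our lower bounds concerns parametric shortest paths. Carstensen [4] and Mulmuley and Shah [14] constructed networks with $n^{\Omega(\log n)}$ breakpoints, and Gajjar and Radhakrishnan [7] made them planar. Those results bound the cost of listing all parametric optima, whereas we need hardness of finding the best one. From their constructions we borrow the idea of storing a sum of digits in a single counter. Encoding consistent solutions as points on a parabola goes back to Pardalos and Vavasis [15] and Matsui [12].

Our upper bound is related to the result of Grill, Valko and Munos [8] that a Brownian path can be optimized with polylogarithmically many evaluations. Our left-to-right conditioning is a form of Berman's local nondeterminism [2]. In smoothed analysis, as in Kelner and Nikolova [11], the perturbation is drawn after the instance is fixed. Here a single draw must serve all instances.

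## 3 Distributionally Robust k-Sum Optimization with Continuous Marginals

We start from the following formula.

**Theorem 1** ([6, equation (3.11)], based on [3, 13]). *Suppose that each $\tilde c_i$ has a given marginal distribution with bounded support in $\mathbb R_+$. Let $h_i(\lambda)=\mathbb E[\tilde c_i-\lambda]^+$. Then*

$$
Z(\mathbf x)=\min_{\lambda\ge0}f_{\mathbf x}(\lambda),\qquad f_{\mathbf x}(\lambda)=k\lambda+\sum_{i=1}^nh_i(\lambda)x_i. \tag{3.1}
$$

If only a bounded range, a mean and a variance are given, the admissible marginals form a convex and weakly compact set. By the minimax theorem, (3.1) then holds with $h_i$ replaced by its supremum over this set. In both cases $h_i$ is nonnegative and convex, with slopes in $[-1,0]$.

A *base problem* is a computable map from binary strings to nonempty feasible sets $\mathcal X$. An *$F$-instance* consists of such a string, an integer $k$, and a marginal for each element. Each marginal is either a finitely supported distribution with rational data, or the distribution of $\mu_i+\sigma_i\xi$ with $\xi\sim F$ and rational $\mu_i\ge0$, $\sigma_i>0$. In the second case,

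$$
h_i(\lambda)=\sigma_i\varphi(t_i(\lambda)),\qquad t_i(\lambda)=(\lambda-\mu_i)/\sigma_i .
$$

The size $N$ counts all bits, including those describing $\mathcal X$. An algorithm may request $\varphi(t)$ to accuracy $2^{-j}$, at a cost polynomial in $j$ and the length of the rational $t$. We call $F$ *efficiently computable* if an ordinary polynomial time algorithm answers these requests. In this section, "poly" denotes a polynomial in $N$ and $\log(1/\varepsilon)$.

Both algorithms below use the bounds

$$
\max_i\mathbb E[\tilde c_i]x_i\le Z(\mathbf x)\le\sum_i\mathbb E[\tilde c_i]x_i. \tag{3.2}
$$

One minimum sum problem minimizes the right side. If its value is zero, we are done. Otherwise we divide all costs by this value, so that $1/n\le\mathrm{OPT}\le1$. Since $f_{\mathbf x}(\lambda)\ge\lambda$, only $\lambda\in[0,1]$ is then relevant.

We first record the baseline, which is a standard sandwich argument.

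**Proposition 1.** *If the functions $h_i$ can be evaluated to any requested accuracy, an $\varepsilon$-solution can be found with $O(n/\sqrt\varepsilon)$ minimum sum problems and $\mathrm{poly}\cdot\varepsilon^{-1/2}$ additional time.*

*Proof.* Normalization up to a constant factor suffices here. Let $H=\sum_ih_i$, and for $I=[a,b]$ put $\Delta(I)=H(a)+H(b)-2H((a+b)/2)$. On $I$, every $f_{\mathbf x}$ lies at most $\Delta(I)$ below its chord.

Bisect $[0,1]$ recursively, using estimates of $\Delta$, so that bisected intervals have $\Delta>\varepsilon/(2n)$ and final intervals have $\Delta\le\varepsilon/n$. At depth $j$, the values of $\Delta$ sum to at most $n2^{-j}$. The number of bisections is therefore at most

$$
\sum_j\min\{2^j,\,2n^22^{-j}/\varepsilon\}=O(n/\sqrt\varepsilon).
$$

At each endpoint $\lambda$, solve the minimum sum problem with costs $h_i(\lambda)$ rounded up to accuracy $\varepsilon/n^2$, and add $k\lambda$. The best result is an $O(\varepsilon)$-solution. Rescale $\varepsilon$ to finish. □

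### 3.1 Construction of Rough Marginal Distributions

For $\alpha>0$, a function is of class $C^\alpha$ if its derivative of order $\lceil\alpha\rceil-1$ is Hölder continuous with exponent $\alpha-\lceil\alpha\rceil+1$.

Fix a rational $\alpha\ge0$ and an integer $\gamma\ge2$. Define a bump and an amplitude by

$$
\beta(s)=\big([1-s^2]^+\big)^{\lceil\alpha\rceil+3},\qquad
a(s)=\frac{s^{2+\alpha}}{(\log_2(2/s))^{\gamma}}\quad(0<s\le1).
$$

Note that $a(s)/s^2$ is nondecreasing. Let $\varphi_0$ be the stop-loss function of the uniform distribution on $[0,1]$. For a small rational $\kappa>0$ and independent uniform variables $\omega_{j,r}\in[0,1]$, set

$$
\varphi_\omega(t)=\varphi_0(t)+\kappa\sum_{j\ge1}a(2^{-j})\sum_{r=1}^{2^j-1}\omega_{j,r}\,\beta(2^jt-r). \tag{3.3}
$$

**Proposition 2.** *For sufficiently small $\kappa$ and every $\omega$, the function $\varphi_\omega$ is the stop-loss function of a distribution $F_\omega$ on $[0,1]$ with mean $1/2$. Its density is continuous, lies in $[1/2,2]$, and is within $O(\kappa)$ of $1$. The density is of class $C^\alpha$ if $\alpha>0$, and has modulus of continuity $O(\log^{1-\gamma}(1/h))$ if $\alpha=0$.*

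*Proof.* At most two bumps of each level $j$ are nonzero at any point. Level $j$ thus contributes $O(\kappa2^{-\alpha j}j^{-\gamma})$ to the second derivative. Hence the perturbation is twice continuously differentiable on $\mathbb R$, and it vanishes outside $(0,1)$. Integration by parts shows that $\varphi_\omega''$, restricted to $[0,1]$, is a density with stop-loss function $\varphi_\omega$. Its mean is $\varphi_\omega(0)=1/2$.

Let $\alpha>0$ and $\vartheta=\alpha-\lceil\alpha\rceil+1$. Over a distance $h$, level $j$ changes the derivative of order $\lceil\alpha\rceil-1$ of the density by

$$
O\big(2^{-\vartheta j}j^{-\gamma}\min\{1,2^jh\}\big)=O(j^{-\gamma}h^{\vartheta}),
$$

which sums to $O(h^\vartheta)$. For $\alpha=0$, the density changes by $O(\sum_jj^{-\gamma}\min\{1,2^jh\})=O(\log^{1-\gamma}(1/h))$. □

An evaluation of $\varphi_\omega$ takes polynomial time given access to the binary digits of $\omega$. The oracle for $F_\omega$ can therefore be simulated by coin tosses.

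### 3.2 Branch and Bound and Polynomially Solvable Instances

Consider a normalized $F_\omega$-instance. Let $\Gamma$ consist of $0$, $1$, all atoms of the discrete marginals, all points $\mu_i$ and $\mu_i+\sigma_i$, and all crossing points of nonparallel lines $t_i,t_j$. Neither the normalization nor $\Gamma$ depends on $\omega$.

The set $\Gamma$ cuts $[0,1]$ into *root intervals*. A *node* is an interval obtained from a root by zero or more bisections. A continuous element $i$ is *active* on a node $I$ if $I\subseteq[\mu_i,\mu_i+\sigma_i]$. For every other element, $h_i$ is affine on $I$ and independent of $\omega$, and we put $g_i=h_i$.

For an active element and a node of width $w$, we can compute an affine function $g_i$ such that

$$
0\le g_i\le h_i\le g_i+9w^2/\sigma_i\quad\text{on }I. \tag{3.4}
$$

To do so, put $\delta=w^2/\sigma_i$. Since $h_i''\le2/\sigma_i$, the chord exceeds $h_i$ by at most $\delta/4$. Evaluate $h_i$ at both endpoints to accuracy $\delta/4$ and subtract $\delta/2$. If both results are nonnegative, interpolate them. Otherwise $h_i\le\delta$ at the right endpoint. The density bounds give

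$$
\frac{(\mu_i+\sigma_i-\lambda)^2}{4\sigma_i}\le h_i(\lambda)\le\frac{(\mu_i+\sigma_i-\lambda)^2}{\sigma_i}\quad\text{on }I.
$$

The right endpoint is then within $2w$ of $\mu_i+\sigma_i$. Hence $h_i\le9\delta$ on $I$, and we take $g_i=0$.

Let $\mathrm{LB}(I)$ be the minimum of $k\lambda+\sum_ig_i(\lambda)x_i$ over $\mathcal X\times I$. Two minimum sum problems with nonnegative costs, one at each endpoint, give a minimizer $(\mathbf x_I,\lambda_I)$. Let $\mathrm{err}(I)$ be the sum of $9w^2/\sigma_i$ over the active elements of $\mathbf x_I$.

The algorithm starts with the list of roots and repeats two steps:

(a) Select a listed node $I$ with smallest $\mathrm{LB}(I)$.

(b) If $\mathrm{err}(I)\le\varepsilon/n$, return $\mathbf x_I$. Otherwise replace $I$ by its two halves.

The listed nodes cover $[0,1]$, so the selected node has $\mathrm{LB}(I)\le\mathrm{OPT}$. By (3.4),

$$
\mathrm{OPT}\le f_{\mathbf x_I}(\lambda_I)\le\mathrm{OPT}+\mathrm{err}(I). \tag{3.5}
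$$

Thus the output is an $\varepsilon$-solution. The algorithm can be slow only if many well separated values of $\lambda$ are nearly optimal. We show that no instance with a short description can arrange this.

**Theorem 2.** *Fix $\alpha,\gamma,\kappa$ as in Section 3.1. For almost every $\omega$, the following holds for every base problem. On every $F_\omega$-instance and for every $\varepsilon\in(0,1/2]$, the algorithm finds an $\varepsilon$-solution using*

$$
\mathrm{poly}(N,\log(1/\varepsilon))\cdot\varepsilon^{-\alpha/(2\alpha+4)}
$$

*minimum sum problems, evaluations of $\varphi_\omega$, and additional steps. The constant factor may depend on $\omega$ and on the base problem. In particular, if $\alpha=0$ and the minimum sum problem is polynomially solvable, the running time is polynomial in $N$ and $\log(1/\varepsilon)$.*

*Proof.* Decreasing $\varepsilon$ only prolongs the run, so assume that it is a power of $1/2$. A bisected node has $\mathrm{err}(I)>\varepsilon/n$, and hence width at least $2^{-\mathrm{poly}}$. The algorithm therefore always terminates, and only nodes of polynomial depth matter.

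*Step 1: Windows.* Call a node $I$ *near* if $\mathrm{dist}(I,\Gamma)<2(n+1)|I|$. All roots are near. For each root and depth there are $O(n|\Gamma|)$ near nodes, so there are only poly relevant near nodes. A *window* is a node that is not near but whose parent is. There are poly relevant windows, and every node that is not near lies in a window.

On a window $W$, the order of the lines $t_i$ is fixed. For active elements $i$ and $e$, say that $i$ *shadows* $e$ if

$$
t_i>t_e\text{ on }W\qquad\text{and}\qquad\sigma_i<(1+1/n)\sigma_e.
$$

Let $\mathcal X_{W,e}$ be the set of feasible solutions that contain $e$ and no element shadowing $e$.

Take a bisected node $I\subseteq W$ of width $w$. Start at an active element of $\mathbf x_I$ with the smallest scale $\sigma_{\min}$. Move to an element of $\mathbf x_I$ shadowing the current one for as long as this is possible. Each move goes to a higher line, so the process stops after fewer than $n$ moves. The last element $e$ satisfies $\mathbf x_I\in\mathcal X_{W,e}$ and $\sigma_e\le3\sigma_{\min}$. Consequently,

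$$
\varepsilon/n<\mathrm{err}(I)\le\rho,\qquad\text{where }\rho=27nw^2/\sigma_e. \tag{3.6}
$$

By (3.2) and (3.5), $\sigma_e/2\le1+27n/\sigma_e$. Hence $\sigma_e\le9n$.

Give $I$ the *label* $(W,e,w)$. We consider all labels with $\mathcal X_{W,e}\ne\emptyset$, $\rho>\varepsilon/n$ and $\sigma_e\le9n$. This collection has size poly and does not depend on $\omega$. For each label, the relative width $\eta=w/\sigma_e$ satisfies

$$
\eta^2>\varepsilon/(243n^3). \tag{3.7}
$$

*Step 2: Cells.* Fix a label, and let $C_0=3456/(\kappa\beta(3/4))$. Let $d$ be the first number in the sequence $\eta,2\eta,4\eta,\ldots$ for which $\sigma_ed=|W|$ or $a(d)\ge C_0n\eta^2$. Divide $W$ into *cells* of width $\sigma_ed$.

If $d>\eta$, then $(d/2)^{2+\alpha}<C_0n\eta^2(\log_2(2/\eta))^\gamma$. By (3.7), the number of nodes of width $w$ in a cell is therefore

$$
d/\eta\le\mathrm{poly}\cdot\eta^{-\alpha/(2+\alpha)}\le\mathrm{poly}\cdot\varepsilon^{-\alpha/(2\alpha+4)}. \tag{3.8}
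$$

For a cell $J$, define

$$
V_J=\min\{f_{\mathbf x}(\lambda):\mathbf x\in\mathcal X_{W,e},\ \lambda\in J\}.
$$

For an integer $v$ with $0\le v\le n/\varepsilon$, call $J$ *$v$-good* if $V_J\in[v\rho,(v+2)\rho]$. By (3.5) and (3.6), every bisected node with our label lies in a $v$-good cell for $v=\lfloor\mathrm{OPT}/\rho\rfloor$. It remains to bound the number of good cells.

*Step 3: Many good cells are unlikely.* We claim that, for a fixed label, a fixed $v$ and any $M\ge1$,

$$
\Pr(\text{at least }32M\text{ cells are }v\text{-good})\le2^{1-M}/w. \tag{3.9}
$$

We may assume that there is more than one cell, so that $a(d)\ge C_0n\eta^2$. Fix cells $J_1,\ldots,J_M$, from left to right, whose consecutive indices differ by $n_2,\ldots,n_M\ge32$. Write $t_e(J_l)=[y_l,y_l+d]$, so that $y_l-y_{l-1}=n_ld$.

For each $l\ge2$, choose $j$ with $n_ld/8<2^{-j}\le n_ld/4$, and let $r$ be an integer nearest to $2^jy_l$. Since $2^jd<1/4$, the bump $\beta(2^jt-r)$ is at least $\beta(3/4)$ on $t_e(J_l)$. Its support is within $3n_ld/8$ of $y_l$, and so lies in

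$$
\big(\,y_{l-1}+d,\ \ \max t_e(W)+|W|/\sigma_e\,\big). \tag{3.10}
$$

This interval is contained in $(0,1)$ because $W$ is not near. The bump therefore occurs in (3.3). Denote its coefficient by $\omega^{(l)}$.

We check that $V_{J_1},\ldots,V_{J_{l-1}}$ do not depend on $\omega^{(l)}$. Let $\lambda$ lie in one of these cells, and let $i$ be an active element of a solution in $\mathcal X_{W,e}$. If $t_i\le t_e$ on $W$, then $t_i(\lambda)\le y_{l-1}+d$. Otherwise $\sigma_i\ge(1+1/n)\sigma_e$, because $i$ does not shadow $e$. The crossing point of $t_i$ and $t_e$ belongs to $\Gamma$, so

$$
t_i(\lambda)-t_e(\lambda)\ge\Big(\frac1{\sigma_e}-\frac1{\sigma_i}\Big)\,2(n+1)|W|\ge\frac{2|W|}{\sigma_e}.
$$

In both cases $t_i(\lambda)$ lies outside (3.10), as required.

All bumps are nonnegative, and all solutions in $\mathcal X_{W,e}$ contain $e$. Hence $V_{J_l}$ increases with $\omega^{(l)}$ at rate at least

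$$
\sigma_e\kappa\beta(3/4)\,a(2^{-j})\ \ge\ \sigma_e\kappa\beta(3/4)\,(n_l/8)^2a(d)\ \ge\ 2\rho\,n_l^2 .
$$

In particular, $\omega^{(2)},\ldots,\omega^{(M)}$ are distinct variables. Condition on all other coefficients and reveal these in order. Given the earlier ones, $J_l$ is $v$-good with probability at most $n_l^{-2}$.

There are at most $1/w$ choices for $J_1$. Summing over the gaps, the probability that some such sequence consists of good cells is at most

$$
\frac1w\Big(\sum_{s\ge32}s^{-2}\Big)^{M-1}\le\frac{2^{1-M}}w .
$$

Any $32M$ good cells contain such a sequence, which proves (3.9).

*Step 4: All instances at once.* Fix a base problem. It has at most $2^N$ instances of size $N$. Each has poly labels and at most $1+n/\varepsilon$ values of $v$, and $1/w\le2^{\mathrm{poly}}$. We can thus choose $M=\mathrm{poly}$ so that the union of the events in (3.9) has probability at most $2^{-N}\varepsilon$.

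These probabilities have a finite sum over $N$ and dyadic $\varepsilon$. By the Borel–Cantelli lemma, almost surely only finitely many pairs $(N,\varepsilon)$ are exceptional, and they are absorbed in the constant factor. For all other pairs, each label has fewer than $32M$ good cells, and (3.8) bounds the number of bisections. Finally, there are only countably many base problems. □

## 4 Hardness with Smooth Marginals

A smooth stop-loss function is locally close to a polynomial. We show that a small network can cancel a polynomial at very many points, each of which encodes a truth assignment.

Let $\Phi$ be a CNF formula with $\nu$ variables and length $|\Phi|\ge\nu$, and consider deciding satisfiability in time $2^{s\nu}|\Phi|^{O(1)}$. ETH implies that this is impossible for some $s>0$. The Strong ETH (SETH) implies that it is impossible for every $s<1$ (see [9]). The randomized versions make the same assertions for bounded-error algorithms.

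### 4.1 Construction of the Networks

A *network of weight $K$* is an acyclic digraph with a source and a sink, with the following properties. Every arc lies on a source–sink path and carries a rational affine function $v_e+w_e\tau$. Every source–sink path $P$ has *norm* $\sum_{e\in P}(|v_e|+|w_e|)\le K/4$. The *value* of the network is

$$
G(\tau)=K\tau^2+\min_P\ell_P(\tau),\qquad\ell_P(\tau)=\sum_{e\in P}(v_e+w_e\tau).
$$

Series composition adds weights and values. Parallel composition of networks of equal weight takes the minimum of the values. A network may also be scaled by a positive rational.

Fix integers $m\ge1$ and $B\ge2$, and set

$$
R=2^{2m+4}B,\qquad\delta_j=R^{-j},\qquad z(\mathbf d)=\sum_{j=1}^m\delta_jd_j\quad\text{for }\mathbf d\in\{0,\ldots,B-1\}^m.
$$

These points lie in $[0,1/32]$. Two of them that differ in digit $j$ are at least $\delta_j/2$ apart. A *box* is a product $D=D_1\times\cdots\times D_m$ of nonempty sets of digits.

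**Proposition 3.** *For every box $D$, one can construct a network of weight $1$, with $2^{O(m)}B^2$ arcs and path norms at most $1/8$, whose value satisfies*

$$
\tfrac15\,\mathrm{dist}(\tau,z(D))^2\le G_D(\tau)\le\mathrm{dist}(\tau,z(D))^2\qquad\text{for all }\tau\in\mathbb R.
$$

*Proof.* List the vectors $\mathbf s\in\{-1,1\}^m$ in reflected Gray code order, with coordinate $1$ changing most often. Each step changes one coordinate, called its direction. The vectors with given $(s_{l+1},\ldots,s_m)$ are consecutive, and exactly one step among them has direction $l$.

Put $U=mB$. Create one layer for each $\mathbf s$, with nodes $u(\mathbf s)\in\{-U,\ldots,U\}$. For a step in direction $i$, write $\mathbf s^\pm$ for its endpoint with $s_i=\pm1$. Join two nodes of these consecutive layers when

$$
r=\big(u(\mathbf s^+)-u(\mathbf s^-)\big)/2\in D_i.
$$

Join the source to the first layer and the last layer to the sink, and delete arcs that lie on no path. Each path defines a function $u$ on $\{-1,1\}^m$.

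Let $\mathbb E$ average over $\mathbf s$, let $\mathrm{av}_i$ average over the steps in direction $i$, and put $\hat u_i=\mathbb E[s_iu]$. Give the path the cost $b-2a\tau$, where

$$
a=\sum_i\delta_i\hat u_i,\qquad b=\sum_i\delta_i^2\,\mathrm{av}_i(r^2)+\sum_{i<j}\delta_i\delta_j\,\mathbb E[s_is_ju^2].
$$

Each summand of these averages depends on one node or one arc, so it can be charged to an arc. Since $U\sum_i\delta_i\le1/32$, the path norms are at most $1/8$. We must estimate

$$
\tau^2+b-2a\tau=(\tau-a)^2+(b-a^2).
$$

Suppose first that $r$ takes a single value $d_i$ in each direction $i$. Then $u=\sum_id_is_i+\text{const}$, which gives $a=z(\mathbf d)$ and $b=a^2$. Every $\mathbf d\in D$ arises in this way, with constant zero. This proves the upper bound, and also the lower bound for these paths.

Otherwise, let $l$ be the first direction in which $r$ is not constant. By the Gray code property,

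$$
u=\sum_{i<l}d_is_i+r\,s_l+y,
$$

where $r$ and $y$ are functions of $(s_{l+1},\ldots,s_m)$, and $r$ is the value of the corresponding step in direction $l$. Here $|y|\le U$, since $y$ is an average of values of $u$. The function $r$ is integral and nonconstant on at most $2^{m-1}$ points, so $\mathrm{Var}(r)\ge2^{-m}$. Put

$$
\zeta=\delta_l\sqrt{\mathrm{Var}(r)},\qquad\chi=U\sum_{j>l}\delta_j\le\frac{2U\delta_l}{R}\le\frac\zeta8 .
$$

For $i<l$ and $j>i$, we have $\hat u_i=d_i$ and $\mathbb E[s_is_ju^2]=2\hat u_i\hat u_j$. All terms with an index below $l$ therefore cancel in $b-a^2$. Also $\hat u_l=\mathbb Er$, and for $j>l$ we have $\hat u_j=\mathbb E[s_jy]$ and $\mathbb E[s_ls_ju^2]=2\mathbb E[s_jry]$. The terms with all indices above $l$ contribute at least $-\frac32\chi^2$. Hence

$$
b-a^2\ \ge\ \zeta^2+2\sum_{j>l}\delta_l\delta_j\,\mathbb E[s_j(r-\mathbb Er)y]-\tfrac32\chi^2\ \ge\ \zeta^2-2\zeta\chi-\tfrac32\chi^2\ \ge\ \tfrac12\zeta^2.
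$$

Complete $d_1,\ldots,d_{l-1}$ to a vector $\mathbf d\in D$, taking for $d_l$ a value of $r$ nearest to $\mathbb Er$. Then $|a-z(\mathbf d)|\le\zeta+2\chi\le5\zeta/4$. By the Cauchy–Schwarz inequality,

$$
(\tau-z(\mathbf d))^2\le\big(1+\tfrac{25}8\big)\big((\tau-a)^2+\tfrac12\zeta^2\big)\le5(\tau^2+b-2a\tau).\qquad\square
$$

Given $\tau$, let $z(\mathbf d^*)$ be a nearest point among all the $z(\mathbf d)$, and put $\rho=|\tau-z(\mathbf d^*)|$. A point whose digit $j$ differs from $d_j^*$ is at least $\delta_j/4$ away from $\tau$. Thus

$$
G_D(\tau)\ge\rho^2/5,\qquad\text{and}\qquad G_D(\tau)\ge\delta_j^2/80\ \text{ if }d_j^*\notin D_j. \tag{4.1}
$$

A path can therefore guess digits of $\tau$ and be charged for wrong guesses. We use this to handle terms of higher degree. Write $\|p\|$ for the sum of the absolute values of the coefficients of a polynomial $p$.

**Proposition 4.** *Fix $q\ge2$. Let $p(\tau)=\sum_{r=3}^qp_r\tau^r$ be rational with $\|p\|\le1$. One can construct a network with $2^{O(m)}B^{q+2}$ arcs whose value is at least $p$ on $[-1,1]$ and equals $p$ at every $z(\mathbf d)$. Its weight $K=O(m^qB^2)$ does not depend on $p$.*

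*Proof.* The tangent to $p$ at $y$ has the form

$$
T(y,\tau)=p(y)+p'(y)(\tau-y)=\sum_{r=1}^qy^r(A_r+A_r'\tau),\qquad|A_r|+|A_r'|\le2q.
$$

By Taylor's theorem,

$$
|T(y,\tau)-p(\tau)|\le q^2(\tau-y)^2/2\qquad\text{for }y,\tau\in[-1,1]. \tag{4.2}
$$

For a tuple $I=(i_1,\ldots,i_r)\in\{1,\ldots,m\}^r$ with $1\le r\le q$, put

$$
T_I(\mathbf d,\tau)=(A_r+A_r'\tau)\prod_{l=1}^r\delta_{i_l}d_{i_l}.
$$

Let $\mathcal I_j$ be the set of tuples with largest entry $j$, and let $z_j(\mathbf d)=\sum_{i\le j}\delta_id_i$. Then

$$
\sum_{I\in\mathcal I_j}T_I(\mathbf d,\tau)=T(z_j(\mathbf d),\tau)-T(z_{j-1}(\mathbf d),\tau). \tag{4.3}
$$

Let $\mathbf d^I$ denote an assignment of digits to the indices occurring in $I$. Let $D(\mathbf d^I)$ be the box that fixes just those digits. With $K_0=2000q^2B^2$, define

$$
G(\tau)=\sum_{j=1}^m\ \min_{0\le t<B}\ \sum_{I\in\mathcal I_j}\ \min_{\mathbf d^I:\,d^I_j=t}\Big(K_0\,G_{D(\mathbf d^I)}(\tau)+T_I(\mathbf d^I,\tau)\Big),
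$$

where $t$ ranges over digits. Each bracket is a scaled box network followed by one arc of norm at most $2q\le K_0/8$, so it is a network of weight $K_0$. Series and parallel composition give a network of the stated size and weight. At $\tau=z(\mathbf d)$, choosing the true digits gives $G(\tau)\le T(\tau,\tau)=p(\tau)$.

For the lower bound, fix $\tau\in[-1,1]$ and any choices in the minima. Split each penalty $K_0G_D$ into three equal parts. In the $j$th summand, let $\mathbf d'$ be $\mathbf d^*$ with digit $j$ replaced by the chosen $t$.

First replace each $\mathbf d^I$ by $\mathbf d'$ in $T_I$. If the two disagree at an index $i$, then $i<j$, and both products lie in $[0,B^2\delta_i^2]$. By (4.1), the change is at most $2qB^2\delta_i^2\le160qB^2G_{D(\mathbf d^I)}(\tau)$. The first part of that penalty pays for it.

Next, if $t\ne d_j^*$, replace $\mathbf d'$ by $\mathbf d^*$ throughout the summand. Both $z_j(\mathbf d')$ and $z_j(\mathbf d^*)$ are within $\rho+2B\delta_j$ of $\tau$. By (4.1)–(4.3), the total change is at most

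$$
q^2(\rho+2B\delta_j)^2\le650q^2B^2G_D(\tau)
$$

for any box $D$ chosen in this summand. The second part of its penalty pays for it.

The terms now telescope to $T(z(\mathbf d^*),\tau)\ge p(\tau)-q^2\rho^2/2$. The third part of any one penalty pays for $q^2\rho^2/2$. □

### 4.2 Reduction from Satisfiability

Fix $k\ge1$ and $q\ge2$. Suppose that $\varphi$ is $q$ times continuously differentiable near a rational $t_0\in(0,1)$, with $\varphi''(t_0)>0$. Then $-1<\varphi'(t_0)<0$. Let $E(\eta)$ be the largest error on $[t_0-\eta,t_0+\eta]$ of the Taylor polynomial of degree $q$ at $t_0$.

Given $\Phi$ and $m$, put

$$
B=2^{\lceil\nu/m\rceil},\qquad g=\frac{\delta_m^2}{160|\Phi|},\qquad Q=(2^mB|\Phi|)^A.
$$

Here $A$ is a sufficiently large integer that depends on $k,q,\varphi,t_0$, but not on $m$ or $\Phi$.

**Proposition 5.** *Let $\eta$ be a power of $1/2$ such that*

$$
\eta\le1/Q\qquad\text{and}\qquad E(\eta)\le g\eta^2/Q. \tag{4.4}
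$$

*Using evaluations of $\varphi$, one can construct in time polynomial in $Q$ and $\log(1/\eta)$ a shortest path instance of (1.1) on an acyclic digraph. One of its costs has distribution $F$, and all others take at most two values. From any $\varepsilon$-solution with $\varepsilon=g\eta^2/Q$, satisfiability of $\Phi$ can be decided within the same time bound. The same holds for the assignment problem.*

*Proof.* Constants in this proof do not depend on $A$, $m$ or $\Phi$.

*Step 1: Local polynomial.* Evaluate $\varphi(t_0+\eta\tau)$ to accuracy $g\eta^2/Q$ at $q+1$ equally spaced points of $[-1,1]$, and interpolate. By (4.4), the resulting rational coefficients satisfy

$$
c_r=\varphi^{(r)}(t_0)\eta^r/r!+O(g\eta^2/Q),\qquad r=0,\ldots,q.
$$

In particular, $c_2=\Theta(\eta^2)$ is positive. Put

$$
p(\tau)=\sum_{r=3}^q\frac{c_r}{c_2}\tau^r,\qquad\psi(\tau)=\frac{\varphi(t_0+\eta\tau)-c_0-c_1\tau}{c_2}.
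$$

Then $\|p\|=O(1/Q)\le1/(2K)$, with $K$ from Proposition 4, and

$$
|\psi(\tau)-\tau^2-p(\tau)|\le g/8\quad\text{on }[-1,1]. \tag{4.5}
$$

*Step 2: The network.* Let the binary digits of $d_1,\ldots,d_m$ encode a truth assignment. The vectors $\mathbf d$ that satisfy a given literal form a box. For each clause, put the box networks of its literals in parallel. Put the clauses in series and scale to total weight $1/2$.

If $\mathbf d$ satisfies $\Phi$, this network has value zero at $z(\mathbf d)$. If $\Phi$ is unsatisfiable, then for every $\tau$ the vector $\mathbf d^*$ violates some clause. By (4.1), the value is then at least $g$.

Append the network of Proposition 4 for the polynomial $-2Kp$, scaled by $1/(2K)$. The combined network has weight $1$. For each of its paths, define

$$
Y(P)=\min_{|\tau|\le1}\big(\tau^2+p(\tau)+\ell_P(\tau)\big).
$$

If $\Phi$ is satisfiable, some path has $Y(P)\le0$. If not, every path has $Y(P)\ge g$.

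*Step 3: The marginals.* Number the nodes in topological order. Replace each arc from node $i$ to node $j$ by a path of $3k(j-i)$ arcs, one carrying the original function and the others carrying zero. All source–sink paths now have the same number $L>2k$ of arcs, with $L\le(2^mB|\Phi|)^{O(1)}$.

Let arc $e$ cost $C_e$ with probability $\pi_e$ and zero otherwise, where

$$
\pi_e=\frac{k+c_1/\eta}{L}-\frac{c_2w_e}{\eta},\qquad C_e=t_0+\frac{8k/L+c_2v_e}{\pi_e}.
$$

Since $\pi_e=(k+\varphi'(t_0))/L+O(\eta)$ and $\eta\le1/Q$, we have $0<\pi_e\le2k/L<1$ and $2\le C_e=O(1)$. Hence, for $|\tau|\le1$,

$$
h_e(t_0+\eta\tau)=\frac{8k-(k\eta+c_1)\tau}{L}+c_2(v_e+w_e\tau).
$$

Finally, add a new source joined to the old one by an arc whose cost has distribution $F$. With $Z_0=kt_0+8k+c_0=O(1)$, formula (3.1) gives

$$
f_P(t_0+\eta\tau)=Z_0+c_2\big(\psi(\tau)+\ell_P(\tau)\big)\qquad\text{for }|\tau|\le1.
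$$

The slope of $\ell_P$ is at most $1/4$ in absolute value. By (4.5), $\psi+\ell_P$ is therefore larger at $\pm1$ than at $0$. As $f_P$ is convex, its minimum over $\lambda\ge0$ is attained with $|\tau|\le1$. Thus

$$
|Z(P)-Z_0-c_2Y(P)|\le c_2g/8. \tag{4.6}
$$

*Step 4: The decision.* We have $\varepsilon\,\mathrm{OPT}\le c_2g/8$. By (4.6), an $\varepsilon$-solution $P$ has $Y(P)\le3g/8$ if $\Phi$ is satisfiable. Otherwise $Y(P)\ge g$. The number $Y(P)$ is the minimum of an explicit convex polynomial on $[-1,1]$, so bisection on the derivative distinguishes the two cases in the stated time.

For the assignment problem, take a row for each node other than the sink and a column for each node other than the source. Pairs that are arcs keep their costs. A node paired with itself costs zero, and every other pair costs $3(Z_0+1)$. Since $\mathrm{OPT}\le Z_0+1$, an $\varepsilon$-solution uses no pair of the last kind. The digraph is acyclic, so the remaining assignments correspond to paths and have the same objective values. □

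### 4.3 Lower Bounds and Optimal Exponents

**Theorem 3.** *Let $F$ be an efficiently computable distribution on $[0,1]$ with a positive continuous density on some open interval. Fix $k\ge1$, and consider $F$-instances of the acyclic shortest path problem or of the assignment problem.*

*(a) Suppose that on this interval the density has modulus of continuity $O(\log^{-\gamma}(1/h))$ for every $\gamma$. Under ETH, $\varepsilon$-solutions cannot be found in time polynomial in $N$ and $\log(1/\varepsilon)$.*

*(b) Suppose that on this interval the density is of class $C^\alpha$, with $\alpha>0$. Under SETH, the exponent is at least $\alpha/(2\alpha+4)$, and it equals $1/2$ if the density is infinitely differentiable there.*

*Both statements hold even if one cost has distribution $F$ and all others take at most two values.*

*Proof.* Choose a rational $t_0$ in the interval, and let $m$ be a large constant. Then

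$$
Q=O_m\big((2^{\nu/m}|\Phi|)^A\big),\qquad1/g=O_m(2^{2\nu}|\Phi|).
$$

(a) Take $q=2$ and $\eta=2^{-Q}$. Then $E(\eta)/\eta^2=O(Q^{-\gamma})$ for every $\gamma$, while $Q/g\le Q^{O(m)}$. Thus (4.4) holds for all large $\nu$. In Proposition 5, both $N$ and $\log(1/\varepsilon)$ are $Q^{O(1)}$, with an exponent independent of $m$. An algorithm as in (a) would decide satisfiability in time $2^{O(\nu/m)}|\Phi|^{O(1)}$. Since $m$ is arbitrary, this contradicts ETH.

(b) The bound is continuous in $\alpha$, so we may assume that $\alpha$ is rational. Take $q=\lceil\alpha\rceil+1$, so that $E(\eta)=O(\eta^{2+\alpha})$. Condition (4.4) holds for a suitable $\eta=\Theta(\min\{1/Q,(g/Q)^{1/\alpha}\})$. For this choice,

$$
1/\varepsilon\le Q^{O(1)}g^{-(\alpha+2)/\alpha}=O_m\big(Q^{O(1)}\,2^{\nu(2\alpha+4)/\alpha}\big).
$$

An algorithm with running time $N^{O(1)}\varepsilon^{-\theta}$ would therefore decide satisfiability in time $2^{s\nu}|\Phi|^{O(1)}$, where

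$$
s=\theta\,\frac{2\alpha+4}{\alpha}+O(1/m).
$$

If $\theta<\alpha/(2\alpha+4)$, then $s<1$ for large $m$, contradicting SETH. The last assertion follows by letting $\alpha\to\infty$ and applying Proposition 1. □

The distributions $F_\omega$ need not be efficiently computable, so Theorem 3 does not apply to them directly. We transfer the bound by the random oracle argument of Bennett and Gill [1].

**Theorem 4.** *Assume randomized SETH. Fix $k\ge1$, and let $F_\omega$ be as in Section 3.1 with rational $\alpha>0$. For almost every $\omega$, the $F_\omega$-instances of the acyclic shortest path problem and of the assignment problem have exponent exactly $\alpha/(2\alpha+4)$.*

*Proof.* Theorem 2 gives the upper bound. Suppose that the exponent is smaller on a set of $\omega$ that is not null. For each such $\omega$, the proof of Theorem 3(b) gives a machine that reads binary digits of $\omega$ and decides satisfiability in time $2^{s\nu}|\Phi|^{O(1)}$, for some rational $s<1$.

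There are countably many machines with such time bounds. One of them is therefore correct on all formulas for a set of $\omega$ of positive probability. By Lévy's zero–one law, we can fix finitely many digits so that this set has conditional probability above $2/3$. Build those digits into the machine, and generate every other digit by a coin toss when it is first read. The resulting bounded-error algorithm contradicts randomized SETH. □

**Example 1.** Consider the bottleneck assignment problem under randomized SETH. With uniform marginals, the exponent is $1/2$. Replace the uniform density by the Lipschitz density obtained from (3.3) with $\alpha=1$. The exponent almost surely drops to $1/6$. With $\alpha=0$, the problem is almost surely solvable in time polynomial in $N$ and $\log(1/\varepsilon)$. The three densities can be made arbitrarily close in the supremum norm.

### 4.4 Extension to Known Range, Mean and Variance

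We now answer the question raised in [6, Section 3.3].

**Theorem 5.** *Fix $k\ge1$. Consider (1.1) for the acyclic shortest path problem or the assignment problem, where each cost has a given rational range, mean and variance. Under ETH, the problem has no exact polynomial time algorithm. Under SETH, its exponent is exactly $1/2$.*

*Proof.* Give the special arc in Proposition 5 the range $[0,1]$, mean $1/2$ and variance $1/16$. Near $t_0=1/2$, its worst-case stop-loss function is Scarf's bound [19],

$$
\varphi(t)=\tfrac12\Big(\tfrac12-t+\sqrt{(t-\tfrac12)^2+\tfrac1{16}}\Big).
$$

Indeed, the Cauchy–Schwarz inequality gives this upper bound. It is attained on the two points $t\pm\sqrt{(t-1/2)^2+1/16}$, which lie in $[0,1]$ for $t$ near $1/2$. This function is efficiently computable and infinitely differentiable, and $\varphi''(t_0)>0$.

Give every other arc $e$ the mean and variance of its two-point distribution, and any range $[0,\bar c_e]$ with $\bar c_e\ge C_e$. For $0\le\lambda\le1\le C_e/2$ and $c\ge0$,

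$$
[c-\lambda]^+\le(1-2\lambda/C_e)\,c+\lambda c^2/C_e^2,
$$

with equality at $c=0$ and $c=C_e$. The two-point distribution therefore remains a worst case for these $\lambda$. Deterministic costs have variance zero.

The proof of Proposition 5 uses only the convexity of the functions $h_i$ and their values near $t_0$. The lower bounds of Theorem 3 thus carry over, and part (a) in particular excludes an exact polynomial time algorithm.

For the upper bound, moment duality expresses each $h_i(\lambda)$ as the infimum of the expectations of quadratic majorants on the range. This is a semialgebraic problem of fixed dimension and degree, so it can be evaluated to any accuracy in polynomial time. Proposition 1 applies. □

**Remark 1.** The lower bounds also hold if only the special arc has a prescribed variance. With range $[0,C_e]$ and mean $\pi_eC_e$ alone, the two-point distribution is again the worst case. The polynomial solvability of the range and mean model in [6, Theorem 4] is thus lost, under ETH, when a single variance is added.

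**Remark 2.** Theorem 5 is unchanged if the standard deviations must be rational. Replace each $\pi_e$ by a nearby number $y^2/(1+y^2)$ with $y>0$ rational, which makes the standard deviation $C_ey/(1+y^2)$. Polynomially many bits suffice to change every $f_P$ near $t_0$ by less than $c_2g/100$, and the gap in Proposition 5 absorbs this error.

## 5 Conclusions

We have shown that finite support is not necessary for reducing distributionally robust $k$-sum optimization to minimum sum optimization. For almost every density in our rough family, the reduction is polynomial in the input size and the number of digits of accuracy. Under ETH, this fails for efficiently computable marginals once the density is positive on an interval and its modulus of continuity there decays faster than every inverse power of the logarithm. Under randomized SETH, the exponent $\alpha/(2\alpha+4)$ is the exact price of $C^\alpha$ smoothness in our random family, and variance information gives the largest possible exponent, $1/2$.

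Two questions remain. Our tractable densities are random and are accessed through an oracle, and we do not know an efficiently computable density with the same property. We also do not know whether the algorithm of Section 3.2 can be made exact in polynomial time.
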